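# Satisficing search without a training phase

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that learn good satisficing strategies usually need many training problems. We ask what can be achieved with none. Suppose that a decision structure has $n$ independent experiments, and that those of unknown success probability fall into $k$ known types, with one unknown probability per type. We seek one strategy whose expected cost is within a given factor of optimal for all values of these probabilities. If the experiments have fixed additive costs and no precedence constraints, the best factor is $\Theta(k)$ in the worst case, whatever the function being evaluated. In particular, one unknown probability costs only a constant factor. We then treat all *persistent* structures, in which each price is known before it is paid and extra experiments never obstruct later ones. These include and-or trees and dags. Here we obtain the factor

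$$O\left(\frac{k\ln n}{\ln\left(1+\ln\ln n/\ln 2k\right)}\right),$$

and prove a matching worst-case lower bound for all $k\le n^{1/5}$. The results concern the cost of the experiments, not the time needed to compute a strategy.

## 1. Introduction

A technician must find out whether a newly laid network connects two sites. The network has thousands of cables, each of which can be tested for a price. The cables came from three suppliers, and a cable is sound with a probability that depends on its supplier. If she knew the three probabilities, she could in principle work out the testing strategy of least expected cost. But nobody knows them, and there is no earlier network to learn from.

How much must this ignorance cost her? She can estimate the probabilities as she goes, but she pays for every observation and can never repeat one. She does not know in advance what accuracy she will need. Some cables may be accessible only after others have proved sound. Finally, a rare misleading estimate may be so expensive that it dominates the expected cost.

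Classical work on satisficing search takes the probabilities as given [5,14,15]. Greiner and Orponen [6] removed this assumption, and showed how to gather the statistics while solving a sequence of problems. Later work has sharpened the sample bounds [8] and obtained regret bounds for wide classes of tasks [1,9,17]. These guarantees are additive, scale with the worst-case cost of a run, and become useful only after many runs. They do not help the technician.

This paper determines the worst-case price of learning inside a single run. Section 2 sets up the model. Section 3 shows that the price is $\Theta(k)$ for $k$ unknown probabilities when costs are additive and there are no precedence constraints. It then finds the price for general persistent structures, up to a constant factor, when $k\le n^{1/5}$. Section 4 relates the results to other work. The proofs are in Appendix A.

## 2. Framework

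### 2.1. Decision structures

We use the model of [6].

**Definition 1** (*Decision structures*). A decision structure $G=\langle W,F,R,c\rangle$ has a set $W$ of $n$ experiments, each with result $+$ or $-$.

- The precedence relation $F$ says which experiments are available after a given sequence of results. A sequence is *legal* if it respects $F$ and repeats no experiment.
- The function $R$ labels each legal sequence as a success, a failure, or undecided. Sequences of the first two kinds are *conclusive*, and their extensions keep their label.
- The cost $c$ of a legal sequence is nondecreasing under extension, and the empty sequence costs $0$.

A *strategy* is a binary decision tree that performs available experiments until its sequence is conclusive. We assume that $G$ has at least one strategy.

To learn within a run, one must be able to abandon a line of search and start another. For legal sequences $\sigma,\tau$ that agree on their common experiments, let $\sigma\oplus\tau$ be $\sigma$ followed by those entries of $\tau$ that are not in $\sigma$.

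**Definition 2** (*Persistent and free structures*). $G$ is *persistent* if:

1. the price of an experiment does not depend on its own result, i.e. $c(\sigma\cdot\langle e+\rangle)=c(\sigma\cdot\langle e-\rangle)$; and
2. for all $\sigma,\tau$ as above, $\sigma\oplus\tau$ is legal, costs at most $c(\sigma)+c(\tau)$, and is conclusive whenever $\tau$ is.

A persistent structure is *free* if every experiment $e$ is always available and has a fixed price $c_e\ge0$.

Evaluating any Boolean function of priced variables is a free structure. And-or trees and dags, with arc costs and with experiments at internal nodes, are persistent.

Neither condition can simply be dropped. Suppose that one of two experiments surely succeeds and the other surely fails, and that we do not know which is which. Let the right choice end the search at no cost. If a failure is itself charged, or commits us to a costly continuation, then no strategy is within any finite factor of optimal in both cases.

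### 2.2. Types and competitive strategies

**Definition 3** (*Competitive strategies*). A structure *has $k$ types* if each experiment either has a known success probability or is assigned to one of the types $1,\dots,k$. Under $p\in[0,1]^k$ the results are independent, and experiments of type $j$ succeed with probability $p_j$. Let $C_p(\Theta)$ be the expected cost of $\Theta$, and let $\Theta_p$ minimize it. A strategy $\Theta$ is *$\rho$-competitive* if

$$C_p(\Theta)\le\rho\,C_p(\Theta_p)\qquad\text{for all }p\in[0,1]^k.$$

The types are known, but $p$ is not. Types may be suppliers, kinds of component, or the predicates of a knowledge base. We place no bound on the costs, and the probabilities may equal $0$ or $1$. For $n\ge16$ and $1\le k\le n$, we write

$$L=\ln\ln n,\qquad \lambda=\ln 2k,\qquad \Phi(n,k)=\frac{k\ln n}{\ln(1+L/\lambda)}.$$

## 3. Learning within one run

Section 3.1 reduces the task to a sequence of phases with fixed budgets. Sections 3.2 and 3.3 implement a phase for free and for persistent structures. Section 3.4 gives the general lower bound.

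### 3.1. Budgets and phases

A *$t$-attempt* is a strategy that is cut off just before its own cost, counted from the empty sequence, would exceed $t$. It *fails* if it is cut off, and *concludes* otherwise.

To *follow* an attempt, we trace it from its root, reusing results that we already have and performing the other experiments. We call the latter its *new* experiments. By persistence this is legal, adds at most $t$ to our cost, and ends the search if the attempt concludes. Following one attempt is a *round*. Our own sequence may become conclusive earlier, in which case stopping only lowers the cost.

A *phase procedure with overhead $K\ge1$* receives a budget $t>0$ and the history so far. It adds at most $Kt$ to the cost, and for every $p$ and every $t$-attempt $\Theta$ it satisfies

$$\Pr_p[\text{the phase does not conclude}\mid\text{history}]\le\tfrac14+100\Pr_p[\Theta\text{ fails}\mid\text{history}].\tag{1}$$

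```
Algorithm Search(G)
  Follow every 0-attempt
  t ← least positive cost of a legal sequence
  While t is less than the largest cost of a legal sequence do
    Phase(t);  t ← 2t
  Follow any complete strategy
```

Fig. 1. The outer loop. It stops as soon as the search is concluded.

**Lemma 4.** *In a persistent structure, a phase procedure with overhead $K$ makes the strategy of Fig. 1 $802K$-competitive.*

Each phase will base its estimates only on the experiments that it performs itself. An unlucky estimate therefore spoils only one phase.

### 3.2. Free structures

In a free structure we can buy observations directly. The procedure of Fig. 2 spends $O(t)$ on each type.

```
Procedure FreePhase(t)                          /* B = 10^5 */
  ForEach type j do
    Perform the unperformed type-j experiments of price ≤ t,
      cheapest first, until their total price reaches Bt or
      none is left; call these experiments batch j
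    If some are left: p̂_j ← the price-weighted fraction of
      successes in batch j
  Repeat 15k times
    Follow a t-attempt that is most likely to conclude, given
      the results so far, if the other results are drawn from p̂
```

Fig. 2. A phase for free structures.

Weighting by price ensures that an attempt can inspect only a small share of the data behind $\hat p$. So the optimal strategy cannot single out the types that we have estimated badly, and it still looks good under $\hat p$. The attempt that we choose may well rely on those types. Even so, it concludes with probability $\Omega(1/k)$, and we can afford $O(k)$ tries.

**Theorem 5.** *Every free structure with $k$ types has an $O(k)$-competitive strategy, where the constant is absolute. For every $k$ there is a free structure with $k$ types in which no strategy, even a randomized one, is better than $(k+1)/2$-competitive.*

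Thus every Boolean function, with any prices, has one decision tree that is within an absolute constant factor of optimal for every common bias of its independent inputs.

### 3.3. Persistent structures

With precedence constraints, observations cannot simply be bought, since reaching them may already require good estimates. We must learn from attempts that fail. Put

$$V=12(\lambda+\ln L),\quad V_0=12(\lambda+L),\quad b=\frac{L}{1000V},\quad w=\frac1{200V_0},\quad \Gamma=2+\frac bw .$$

The following notions all refer to the start of the current round. Let $N_j-1$ be the number of type-$j$ experiments performed in this phase. Let $\hat p_j^{+}$ and $\hat p_j^{-}$ be the frequencies of their two results, both taken to be $0$ if $N_j=1$. For any vector $p'$, write $p_j'^{+}=p'_j$ and $p_j'^{-}=1-p'_j$.

- The vector $p'$ *fits type $j$ within $v$* if $\left|\sqrt{p_j'^{y}}-\sqrt{\hat p_j^{y}}\right|\le\sqrt{v/N_j}$ for both results $y$.
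- It is *plausible* if it fits every type within $V_0$.
- Type $j$ is *doubtful for $p'$* if $p'$ does not fit it within $V$.
- Result $y$ of type $j$ is *rare* if $\hat p_j^y<4V_0/N_j$.
- A new experiment of type $j$ has *weight* $1/N_j$. Experiments of known probability have weight $0$.
- The procedure keeps reference counts $N_j^0$. Type $j$ is *grown* if $N_j\ge\Gamma N_j^0$, and *young* otherwise.

An outcome of an attempt is *useful for $p'$* if at least one of the following holds:

- **(a)** the attempt concludes;
- **(b)** a new experiment shows a rare result;
- **(c)** the new experiments have total weight at least $b$;
- **(d)** those whose types are young, or doubtful for $p'$, have total weight at least $w$.

An attempt is *eligible* if, for every plausible $p'$, its outcome is useful for $p'$ with probability at least $1/2$ under $p'$, given the history.

```
Procedure Phase(t)              /* K = a large constant times Φ(n,k) */
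  N ← (1,…,1);  N⁰ ← N
  Repeat K times
    If no t-attempt is eligible: N⁰ ← N               /* a reset */
    If still no t-attempt is eligible: Return
    Follow an eligible t-attempt, then update N and p̂
```

Fig. 3. A phase for persistent structures.

An outcome of kind (c) raises $\sum_j\ln N_j$ by at least $\ln(1+b)$, so there are only $O(\Phi)$ of them. Outcomes of kind (d) make much less progress. The main task is to show that resets are infrequent, which makes these outcomes few.

We first compare probabilities under two plausible vectors. In the next two lemmas, probabilities are conditional on the history, and $n_j$ is the number of new type-$j$ experiments in an outcome.

**Lemma 6.** *Suppose that $p$ and $p'$ both fit each type $j$ within $v_j\le V_0$. Let $E$ be a set of outcomes of an attempt, each of which shows no rare result and has $\sum_jn_jv_j/N_j\le a$. Then*

$$\Pr_{p'}[E]\le e^{64a}\sqrt{\Pr_p[E]}.$$

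**Lemma 7.** *Let $n$ be sufficiently large. Suppose that $p$ is plausible, that the attempt $\Theta$ fails with probability at most $1/100$ under $p$, and that $\Theta$ is not eligible. Then one of the following holds:*

1. *some grown type is doubtful for $p$;*
2. *with probability more than $(\ln n)^{-1/4}$ under $p$, the outcome of $\Theta$ has total weight less than $b$, and weight at least $w$ on grown types.*

The weight of the run that $\Theta$ would actually make can only decrease as the phase proceeds. The event in alternative 2 implies that this weight has fallen below $b$ since the last reset, which can happen only once. This bounds the expected number of resets.

**Theorem 8.** *Every persistent structure with $n\ge16$ experiments and $k$ types has an $O(\Phi(n,k))$-competitive strategy.*

Since the guarantee holds for each $p$ separately, it also covers experiments that are dependent through a hidden state.

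**Corollary 9.** *Suppose that $p$ is drawn from an arbitrary unknown distribution, and that the results are independent given $p$. The strategies of Theorems 5 and 8 keep their ratios in expectation, even against a competitor who is told $p$.*

### 3.4. The bound is tight

**Theorem 10.** *For all sufficiently large $n$ and all $1\le k\le n^{1/5}$, there is a persistent structure with $n$ unit-cost experiments and $k$ types in which every strategy, even a randomized one, has competitive ratio $\Omega(\Phi(n,k))$.*

The structure charges a fee for putting a hypothesis about $p$ to a sequence of checks. It stops supplying data at the first check that fails. The hypothesis is checked in about $\Phi/k$ stages, and each stage forces $\Omega(k)$ wrong guesses.

The following table shows the resulting worst-case ratios.

| Number of types | Free structures | Persistent structures |
|---|---|---|
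| $k=1$ | $\Theta(1)$ | $\Theta(\ln n/\ln\ln\ln n)$ |
| $k=\lceil\ln n\rceil$ | $\Theta(k)$ | $\Theta(k\ln n)$ |
| $k=\lfloor n^{1/5}\rfloor$ | $\Theta(k)$ | $\Theta(k\ln^2n/\ln\ln n)$ |

## 4. Conclusion

Greiner and Orponen [6] showed that the statistics for a good strategy can be collected while doing useful work. They identified precedence constraints as the main obstacle. We have shown that, in persistent structures with few unknown probabilities, a single run already suffices to come within a moderate factor of optimal. We have also measured the obstacle: passing from free to persistent structures raises the worst-case price from $\Theta(k)$ to $\Theta(\Phi(n,k))$, for $k\le n^{1/5}$.

The closest earlier results concern particular structures or other benchmarks. Tarsi [16] showed that on balanced and-or trees with identically distributed leaves, a depth-first order is optimal whatever the bias. Luby, Sinclair and Zuckerman [12] found the logarithmic price of restarting a randomized algorithm whose running-time distribution is unknown. Charikar et al. [3] compare a strategy with the cheapest certificate for the input. Grossman, Komargodski and Naor [7] compare it with an algorithm that knows the input up to a symmetry. We know of no earlier ratio independent of $n$ for arbitrary functions with an unknown bias.

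Several of our tools have a history. The recurrence behind Lemma 4 is familiar from minimum-latency problems [10]. The principle that a round should either succeed or be informative appears in Kearns and Singh [11]. A phase resembles learning from equivalence queries [2], with a sequential test in the role of the teacher, and iterated logarithms in such tests go back to Farrell [4]. The keys in our lower bound form the polynomial design used in [13].

Two limitations remain. Our procedures search over all attempts, and we claim no bound on their running time. Also, the structures of Theorem 10 are not trees. For and-or trees with internal experiments, we have located the worst-case price only between $\Omega(k)$ and $O(\Phi(n,k))$.

## Appendix A. Proofs

We regard the results of all experiments as drawn in advance. The run of an attempt is then defined even if we never follow it. Given any history, the unperformed experiments are still independent, with their original probabilities.

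Let $\mathrm{KL}$ denote relative entropy, and identify a number in $[0,1]$ with a Bernoulli law. We use the chain rule, Pinsker's inequality, the usual Chernoff and Hoeffding bounds, and the following standard facts.

**(F1)** For Bernoulli laws,
$$\sum_y\left(\sqrt{\hat p^y}-\sqrt{p^y}\right)^2\le\mathrm{KL}(\hat p\|p)\le\frac{(\hat p-p)^2}{p(1-p)}.$$
For any laws $Q,P$ and any event $E$, we have $Q(E)\ln(1/P(E))\le\mathrm{KL}(Q\|P)+\ln2$.

**(F2)** Let $\hat p=\sum_ea_ex_e/N$, where the $x_e$ are independent Bernoulli($p$) variables, $a_e\in[0,1]$ and $N=\sum_ea_e$. Then $\Pr[N\,\mathrm{KL}(\hat p\|p)>v]\le2e^{-v}$. Chernoff's proof applies because $\mathbb E e^{sax}\le(\mathbb E e^{sx})^a$.

**(F3)** If $\hat p(m)$ is the frequency of success in the first $m$ independent Bernoulli($p$) trials, then
$$\Pr[\exists m\ge m_0:\ \mathrm{KL}(\hat p(m)\|p)>a]\le2e^{-m_0a}.$$
This is the maximal form of Chernoff's bound.

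**(F4)** The probability that $\Pr[E\mid\text{history}]$ ever exceeds $z$ is at most $\Pr[E]/z$. This is Doob's inequality.

### A.1. Phases

**Proof of Lemma 4.** We may assume that some legal sequence has positive cost. Fix $p$, and let $X$ be the cost of the run of $\Theta_p$. Let $t_i=2^it_0$ be the budgets, and let $u_i$ be the probability that phase $i$ starts. We count the last line of Fig. 1 as a final phase, which also costs at most $Kt_i$.

The $t$-attempt obtained from $\Theta_p$ fails exactly when $X>t$. Hence $u_0\le\Pr[X>0]$, and so $t_0u_0\le\mathbb EX$. By (1),

$$u_{i+1}\le u_i/4+100\Pr[X>t_i].$$

Let $T=\sum_it_iu_i$, which is a finite sum. Since $\sum_it_i\Pr[X>t_i]\le2\,\mathbb EX$, we get

$$T\le\mathbb EX+T/2+400\,\mathbb EX.$$

So $T\le802\,\mathbb EX$, and the expected cost is at most $KT$. □

### A.2. Free structures

**Proof of Theorem 5.** A phase costs at most $(B+16)kt$. By Lemma 4 it suffices to prove (1). Condition on the history at the start of the phase, which determines the batches. Fix a $t$-attempt $\Theta$, and let $\alpha$ be its failure probability.

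Call a type *live* if some of its experiments of price at most $t$ remain after its batch. Attempts have no new experiments of the other types, so the sums below range over live types.

Let $\bar c_j>0$ be the largest price in batch $j$. Put $a_e=c_e/\bar c_j$ for $e$ in this batch, and let $N_j$ denote, in this proof, the sum of these $a_e$. Then $\bar c_jN_j\ge Bt$, and each remaining experiment of type $j$ costs at least $\bar c_j$.

Consider any run of a $t$-attempt. Let $n_j$ count the remaining type-$j$ experiments on it, and let $A_j$ be the sum of $a_e$ over the batch-$j$ experiments on it. Since the run costs at most $t$,

$$\sum_j n_j/N_j\le1/B,\qquad\sum_jA_j/N_j\le1/B.\tag{2}$$

*Step 1: the estimates are good along the run of $\Theta$.* Put $s_j^2=p_j(1-p_j)$ and $\chi_j=(\hat p_j-p_j)^2/s_j^2$. Types with $s_j=0$ are estimated exactly, and we omit them. Let $Y=\sum_jn_j\chi_j$, evaluated on the run of $\Theta$.

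Let $x_e$ be the indicator that $e$ succeeds. Let $M_j$ be the sum of $a_e(x_e-p_j)$ over the batch-$j$ experiments on the run. This is a stopped martingale, so $\mathbb EM_j^2\le s_j^2\,\mathbb EA_j$. Given the run, the other batch experiments keep their independent laws. Therefore

$$\mathbb E[\chi_j\mid\text{run}]\le\frac{M_j^2}{N_j^2s_j^2}+\frac1{N_j}.$$

Together with (2), this gives

$$\mathbb EY\le\frac1B\sum_j\frac{\mathbb EA_j}{N_j}+\frac1B\le\frac2B .$$

Let $E$ be the event that $\Theta$ fails or $Y>1/50$. By Markov's inequality, $\Pr[E]\le\alpha+10^{-3}$. Call a round *good* if at its start

$$\Pr[E\mid\text{history}]\le\tfrac1{10}\quad\text{and}\quad N_j\,\mathrm{KL}(\hat p_j\|p_j)\le\ln(200k)\ \text{ for all live }j.$$

By (F4) and (F2), the probability that some round is not good is at most $10\alpha+0.02$.

*Step 2: a good round concludes with probability at least $0.4/k$.* Cut $\Theta$ off just before the sum of $\chi_j$ over its new experiments would exceed $1/50$. The shortened procedure concludes with probability at least $0.9$ under $p$. By (F1) and the chain rule, its law under $\hat p$ has relative entropy at most $1/50$ with respect to its law under $p$. By Pinsker's inequality it concludes with probability at least $0.8$ under $\hat p$.

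Hence the attempt that we choose also concludes with probability at least $0.8$ under $\hat p$. By (2), the corresponding relative entropy for this attempt is at most $\ln(200k)/B$. By (F1), it concludes under $p$ with probability at least

$$2^{-5/4}(200k)^{-5/(4B)}\ge0.4/k.$$

So the phase ends without a conclusion with probability at most $10\alpha+0.02+e^{-6}$. This proves (1).

*The lower bound.* Take the disjunction of $k$ unit-cost experiments, one of each type. Let $p$ be a uniformly random coordinate vector. The optimal cost is $1$, whereas a strategy that is not told $p$ pays at least $(k+1)/2$ on average. □

### A.3. Persistent structures

**Proof of Lemma 6.** Fix a type and drop its index. For both results $y$,
$$\left(\sqrt{p^y}-\sqrt{p'^y}\right)^2\le4v/N.$$
If $y$ is not rare, both square roots lie between $\frac12\sqrt{\hat p^y}$ and $\frac32\sqrt{\hat p^y}$. So $p^y>0$, and

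$$\frac{(p'^y)^2}{p^y}=2p'^y-p^y+\frac{(p'^y-p^y)^2}{p^y}\le2p'^y-p^y+\frac{64v}N .$$

If $y$ is rare, we use $0\le2p'^y-p^y+8v/N$, which follows from the first display. Summing over both results gives

$$\sum_{y\text{ not rare}}\frac{(p'^y)^2}{p^y}\le1+\frac{128v}N\le e^{128v/N}.$$

For an experiment of known probability, the corresponding sum over its possible results is $1$. Induction on the tree of the attempt now gives

$$\sum_{o}\frac{\Pr_{p'}[o]^2}{\Pr_p[o]}\exp\Big(-128\sum_j\frac{n_j(o)v_j}{N_j}\Big)\le1,$$

where $o$ ranges over the possible outcomes without rare results. The claim follows by the Cauchy–Schwarz inequality. □

**Proof of Lemma 7.** Suppose that neither alternative holds, and let $p'$ be plausible. Split the outcomes that are not useful for $p'$ into $E_1$, those of total weight less than $2w$, and $E_2$, the rest. All of these outcomes are failures without rare results.

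For $E_1$, apply Lemma 6 with $v_j=V_0$ and $a=2wV_0=0.01$. This gives $\Pr_{p'}[E_1]\le e^{0.64}/10<1/4$.

For $E_2$, take $v_j=V$ if $j$ is grown and not doubtful for $p'$, and $v_j=V_0$ otherwise. This is allowed because no grown type is doubtful for $p$. Since (c) and (d) fail, we can take

$$a=Vb+V_0w=L/1000+1/200.$$

Each outcome in $E_2$ has total weight less than $b$, and weight at least $w$ on grown types. As alternative 2 does not hold, $\Pr_p[E_2]\le e^{-L/4}$. So for large $n$,

$$\Pr_{p'}[E_2]\le\exp(0.064L+0.32-L/8)<1/4 .$$

Thus $\Theta$ is eligible, a contradiction. □

**Proof of Theorem 8.** The procedure uses $n$ only as an upper bound on the number of experiments, so we may assume that $n$ is large. A phase has overhead $K=O(\Phi)$, and it remains to prove (1). Condition on the initial history, and fix a $t$-attempt $\Theta$ with failure probability $\alpha$.

*Step 1: accuracy.* The results of type $j$, in the order in which the phase obtains them, form an initial segment of an independent Bernoulli($p_j$) sequence. Call a pair $(j,i)$ *$v$-bad* if $p$ fails to fit type $j$ within $v$ at some time when $2^i\le N_j<2^{i+1}$.

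For $v\ge1$, no pair $(j,0)$ is $v$-bad. For $i\ge1$, apply (F1) and (F3) with $m_0=2^{i-1}$ and $a=v/2^{i+1}$. They show that $(j,i)$ is $v$-bad with probability at most $2e^{-v/4}$. There are $O(k\ln n)$ pairs. Hence, for large $n$, the vector $p$ stays plausible throughout the phase with probability at least $7/8$. Also, the number $Z$ of $V$-bad pairs satisfies

$$\mathbb EZ=O\left(\frac{\ln n}{k^2L^3}\right).\tag{3}$$

Call an iteration of the loop *regular* if, at its start and at the start of all earlier iterations, $p$ is plausible and $\Pr_p[\Theta\text{ fails}\mid\text{history}]\le1/100$. By (F4), an irregular iteration occurs with probability at most $1/8+100\alpha$. From now on we count only regular iterations.

Just after a reset no type is grown, so neither alternative of Lemma 7 can hold, and $\Theta$ is eligible. A regular iteration therefore always plays a round.

*Step 2: resets.* At each reset, one of the alternatives of Lemma 7 holds.

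In alternative 1, a grown type $j$ gives a $V$-bad pair $(j,\lfloor\log_2N_j\rfloor)$. The count $N_j$ has at least doubled since the previous reset, so different resets give different pairs. There are at most $Z$ such resets.

For alternative 2, consider the run of $\Theta$ on the results drawn in advance. At any time, let $n_j$ count the type-$j$ experiments on that run that we have not yet performed. Put $\omega=\sum_jn_j/N_j$. This quantity never increases.

Let $H_i$ be the event that an $i$th reset occurs and that, just before it, $\omega<b$ and the grown types contribute at least $w$ to $\omega$. On $H_i$, the value of $\omega$ when $N^0$ was last set was at least $\Gamma w>b$. So the events $H_i$ are disjoint.

Whenever alternative 2 holds at the $i$th reset, $H_i$ has conditional probability more than $(\ln n)^{-1/4}$. The expected number of such resets is therefore at most $(\ln n)^{1/4}$. Let $J$ be the number of intervals into which the resets divide the phase. We have shown that

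$$\mathbb EJ\le1+(\ln n)^{1/4}+\mathbb EZ.\tag{4}$$

*Step 3: useful rounds.* We count the rounds that are useful for the true $p$. In a given round, let $x_j$ be the total weight of the new type-$j$ experiments, so that $N_j$ is multiplied by $1+x_j$.

- Kind (a) occurs at most once.
- A rare result has been seen fewer than $4V_0$ times in the phase. So kind (b) occurs at most $2k(4V_0+1)$ times.
- Kind (c) raises $\sum_j\ln N_j$ by at least $\ln(1+b)$. So it occurs at most $k\ln(n+1)/\ln(1+b)$ times.
- If the young types receive weight at least $w/2$, then $\sum_j\min\{\ln(N_j/N_j^0),\ln2\Gamma\}$ rises by at least $w/3$. This happens at most $3k\ln(2\Gamma)/w$ times in each of the $J$ intervals.
- For a fixed pair $(j,i)$, the sum of $\min\{x_j,1\}$ over the rounds that start with $2^i\le N_j<2^{i+1}$ is at most $2$. So the types doubtful for $p$ receive weight at least $w/2$ in at most $4Z/w$ rounds.

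The last two items cover kind (d). We have $\Gamma\le2+L^2$ and $1/w=O(\lambda+L)$. By (3) and (4), the expected number of useful rounds is

$$O\left(\frac{k\ln n}{\ln(1+b)}+k(\lambda+L)(\ln n)^{1/4}\ln L+\frac{\ln n}{L}\right).$$

The second and third terms are $O(\Phi)$, because $\Phi\ge k\lambda(\ln n)/L$.

For the first term we need $\ln(1+b)=\Omega(\ln(1+L/\lambda))$. If $\lambda\ge\ln L$, then $b=\Omega(L/\lambda)$, and this follows from concavity of the logarithm. Otherwise both logarithms are $\Theta(\ln L)$.

Each regular round is useful for $p$ with conditional probability at least $1/2$. So the expected number of regular rounds is $O(\Phi)$. Choose $K=O(\Phi)$ so that, by Markov's inequality, $K$ regular rounds occur with probability at most $1/8$. The phase then ends without a conclusion with probability at most $1/4+100\alpha$. Lemma 4 completes the proof. □

**Proof of Corollary 9.** Average the inequality $C_p(\Theta)\le\rho\,C_p(\Theta_p)$ over $p$. □

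### A.4. The lower bound

**Proof of Theorem 10.** Choose a prime $q$ between $\sqrt n/4$ and $\sqrt n/2$. We construct a structure and a distribution on $p$ with two properties:

- a strategy that is told $p$ can pay at most $4q$ on average;
- every fixed strategy pays $\Omega(q\Phi)$ on average.

This proves the theorem, for randomized strategies as well.

*The structure.* Put $D=\lceil k\ln n\rceil$ and $r=\lceil k\ln^2n\rceil$. Then $rD\le q$ for large $n$. All experiments cost $1$. They consist of:

- $q^2$ *keys*, indexed by $\mathbb F_q^2$, which are always available and always succeed;
- for each type, a *tape* of $\lfloor n^{1/4}\rfloor$ experiments of that type, at most $q$ in all;
- a *goal* experiment of known probability, which alone concludes the search;
- padding experiments that are never available.

Below we specify at most $q^D$ *plans*. A plan is a decision tree that reads tape experiments and then accepts or rejects. Give each plan its own polynomial of degree less than $D$ over $\mathbb F_q$. The plan is *unlocked* once the $q$ keys on the graph of this polynomial have been performed.

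A tape experiment is available if the results so far lead some unlocked plan to a node that asks for it. The goal is available if they lead some unlocked plan to acceptance, or if $rq$ keys have been performed. Availability is monotone in the set of results, so the structure is persistent.

Two plans share fewer than $D$ keys. Unlocking $m\le r$ plans therefore takes at least $mq-m^2D/2\ge mq/2$ keys. It follows that

$$\text{for }m\le r,\text{ a run that unlocks }m\text{ plans, or ends with no acceptance, costs at least }mq/2.\tag{5}$$

Each plan will make a sequence of *checks*, and reject at the first one that fails. For given tapes a plan has at most one first failing check. Distinct failing checks reached by a run therefore belong to distinct unlocked plans.

**Case I: $k\le(\ln n)^{20}$.** Define $\theta>0$ by $\theta^2=16+10^4L/\lambda$. Put $m_0=0$ and $m_s=\lceil400L\theta^{2s}\rceil$ for $s\ge1$. Let $S$ be the largest index with $m_S\le n^{1/4}$. Then $S\le\ln n$. Since $L/\lambda\ge1/21$, we also have $kS=\Omega(\Phi)$.

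Let

$$p_j=\tfrac14+\sum_{s=1}^Sd_{sj}\theta^{-s}\in\left[\tfrac14,\tfrac7{12}\right],\qquad d_{sj}\in\{0,1\}.$$

The rows $(d_{sj})_j$ of the digit table are independent. For $k\ge2$, each row is uniform among those with exactly $\lfloor k/2\rfloor$ ones. For $k=1$, it is a uniform bit.

To *decode* $d_{sj}$, take the frequency of successes in the first $m_s$ entries of tape $j$. Find the nearest number of the displayed form, and return its $s$th digit. Numbers with different $s$th digits are at least $\frac23\theta^{-s}$ apart. By Hoeffding's inequality, the frequency is within $\theta^{-s}/4$ of $p_j$ except with probability $2e^{-50L}$. So for large $n$, all digits decode correctly except with probability $1/r$.

There is one plan for each possible digit table, and it goes through the rows in order. For $k\ge2$, it checks, one at a time, that the positions where its own row has a one decode to one. For $k=1$, it checks that the decoded digit equals its own.

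A strategy that is told $p$ unlocks and runs the true plan. If that plan rejects, it performs $rq$ keys. Its expected cost is at most $4q$.

Now fix any strategy and a row $s$, and condition on all other rows. Let $P_j^0$ and $P_j^1$ be the laws of the first $m_{s-1}$ entries of tape $j$ for the two values of $d_{sj}$. By (F1),

$$\mathrm{KL}(P_j^0\|P_j^1)\le\tfrac{16}3m_{s-1}\theta^{-2s}\le\lambda/4.\tag{6}$$

Say that the strategy *opens* type $j$ when it first reads tape $j$ beyond entry $m_{s-1}$. We define a variable $X_s\le k$ with $\mathbb EX_s=\Omega(k)$.

Suppose first that $k=1$. If the type is never opened, put $X_s=1$. Otherwise take the first unlocked plan, in some fixed order, that makes the opening experiment available. Let $X_s$ indicate that its $s$th digit is wrong. By (6) and Pinsker's inequality, $P_1^0$ and $P_1^1$ are within total variation distance $0.3$. Hence $\mathbb EX_s\ge1/3$.

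Suppose next that $k\ge2$. List the types in the order in which they are opened, and append the unopened ones in index order. Let $X_s$ be the number of zeros of row $s$ that precede its last one in this list.

The positive part of $\ln(P_j^0/P_j^1)$ has mean at most $\lambda/4+1$ under $P_j^0$. So, with $\eta=e^{-2}(2k)^{-1/2}$, we have $P_j^1\ge\eta P_j^0$ on a set of $P_j^0$-probability at least $1/2$. Hence there is a measure $\mu_j$ of mass $1/2$ with $\mu_j\le P_j^0$ and $\eta\mu_j\le P_j^1$.

For the analysis, *flag* each type independently. If its first $m_{s-1}$ entries are $y$, flag it with probability

- $\mu_j(y)/P_j^0(y)$ when $d_{sj}=0$;
- $\eta\mu_j(y)/P_j^1(y)$ when $d_{sj}=1$.

Zeros are then flagged with probability $1/2$, and ones with probability $\eta/2$. The probability that some one is flagged is $1-(1-\eta/2)^{\lfloor k/2\rfloor}=\Omega(1)$. The number of flagged zeros is independent of this event, and has mean at least $k/4$.

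Condition on the flags, on the first $m_{s-1}$ entries of all tapes, and on the digits of the unflagged types. Every placement of the remaining ones among the flagged types has the same likelihood. The next type in the list depends only on these entries and on the tapes already opened. So the digits of the flagged types appear in uniformly random order. If some one is flagged, then on average at least half of the flagged zeros precede the last flagged one. This gives $\mathbb EX_s=\Omega(k)$.

Finally, suppose that all digits decode correctly and that the run leads some plan to acceptance.

- For $k\ge2$, every one of row $s$ is opened, and no plan finishes that row before the last one is opened. So each zero counted by $X_s$ was opened through a failing check of row $s$.
- For $k=1$, the type is opened. If $X_s=1$, some unlocked plan has its first failing check in row $s$.

In both cases at least $\sum_sX_s$ plans are unlocked. Since $\sum_sX_s\le kS\le r$, statement (5) bounds the expected cost from below by

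$$\frac q2\Big(\sum_s\mathbb EX_s-1\Big)=\Omega(qkS)=\Omega(q\Phi).$$

**Case II: $(\ln n)^{20}<k\le n^{1/5}$.** Put

$$\beta=\frac{10L}\lambda\le\frac12,\qquad S=\Big\lfloor\frac{\ln n}{20\beta}\Big\rfloor,\qquad h=\lceil\ln^2n\rceil,\qquad m_s=\lceil n^{1/10}(1+\beta)^s\rceil .$$

Then $S\le\ln^2n$, $kS=\Omega(\Phi)$ and $m_{S+1}\le2n^{3/20}$. Let $\pi_0=0$, and for $1\le s\le S$ define $\pi_s$ by

$$(1-\pi_s)^{m_s}=4hS/k=:e^{-\Lambda}.$$

For large $n$ we have $\frac34\lambda\le\Lambda\le\lambda$.

Each type independently receives *class* $0$ with probability $1/2$, and each class $s\in\{1,\dots,S\}$ with probability $1/(2S)$. A type of class $s$ has success probability $\pi_s$.

Consecutive positive values $\pi_s$ differ by a factor of at least $1+\beta/2$. A tape of positive class has $\Omega(n^{1/10})$ expected successes. By Chernoff's bound, rounding the frequency of success on a whole tape to the nearest $\pi_s$ *identifies* every class, except with probability $n^{-\omega(1)}$.

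An *$s$-needle* is a type of class $s$ whose first $m_s$ entries are all failures. Each type is an $s$-needle with probability $2h/k$. An $s$-needle is *slow* if its first $m_{s+1}$ entries are all failures. This has conditional probability

$$\exp\big(-\Lambda(m_{s+1}/m_s-1)\big)\le e^{-6L}.$$

So the expected number of slow needles, over all $s$, is at most $1$. Except with probability $n^{-\omega(1)}$, every $s$ has at least $h$ needles that are not slow.

There is one plan for each $a\in\{0,\dots,S\}^k$. In stage $s=1,\dots,S$ it does the following.

1. It reads the first $m_s$ entries of every tape.
2. It lists the types with $a_j=s$ for which these entries are all failures, and rejects if there are fewer than $h$.
3. It checks the first $h$ listed types in turn. A check reads the tape up to entry $m_{s+1}$, and fails if there is still no success. Otherwise it reads the whole tape, and passes exactly if the identified class is $s$.

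The plan accepts after completing stage $S$.

A strategy that is told $p$ starts with the true vector of classes. Whenever a check fails at a slow needle $j$, it sets $a_j=0$ and unlocks the resulting plan. After any other rejection it performs $rq$ keys. That happens with probability $n^{-\omega(1)}$. The strategy buys the keys of at most two plans on average, so its average cost is at most $4q$.

Now fix any strategy and a stage $s$. Let $U_s$ be the set of types whose first $m_s$ entries are all failures. Condition on the first $m_s$ entries of all tapes, and on the whole tapes of the types outside $U_s$. The types in $U_s$ remain independent. A type lies in $U_s$ with probability at least $1/2$, so each member of $U_s$ is an $s$-needle with conditional probability at most $4h/k$.

Say that a type in $U_s$ is *opened* when its tape is first read beyond entry $m_s$. The number of $s$-needles among the first $\lfloor k/8\rfloor$ opened types is dominated by a binomial variable of mean at most $h/2$. Except with probability $n^{-\omega(1)}$, this number is less than $h$ for every $s$, and all classes are identified correctly. Assume that this is so, and that the run leads some plan to acceptance.

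No plan finishes stage $s$ until $h$ of the $s$-needles have been opened. So more than $\lfloor k/8\rfloor$ types of $U_s$ are opened before any plan finishes that stage. A check of an earlier stage cannot open such a type, since it reads beyond entry $m_s$ only after seeing a success among the first $m_s$ entries. These types are therefore opened through checks of stage $s$. At least $\lfloor k/8\rfloor-h$ of those checks fail.

Thus at least $S(\lfloor k/8\rfloor-h)=\Omega(kS)$ plans are unlocked. By (5), the expected cost is $\Omega(qkS)=\Omega(q\Phi)$. □
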